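# The finite-temperature glass transition of the random vertex cover problem near mean connectivity $e$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts that vertex covers of an Erdős–Rényi graph of mean degree $c>e$ have a glass phase at low temperature $T$. Its boundary has been located numerically. We determine the asymptotic form of this boundary at its endpoint: for $c\ge e$ close to $e$ and small $T$, it is
$$c-e=\bigl(\pi e\sqrt{2B}+o(1)\bigr)\,\frac{T}{\ln(1/T)},$$
where the constant $B$ is defined by the cavity equation of critical random 2-SAT. In this neighborhood, and outside the window left by the $o(1)$ term, we prove two statements. (1) On the high-temperature side every replica-symmetric solution is locally stable, has no point-to-set correlations, and gives the exact free energy. (2) On the low-temperature side all three properties fail for every replica-symmetric solution.

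## I. INTRODUCTION

A vertex cover of a graph is a set of vertices that meets every edge. On Erdős–Rényi (ER) graphs of mean degree $c$, Weigt and Hartmann [1] predicted that the replica-symmetric (RS) theory of minimum covers is correct exactly up to $c=e$. This is also the point at which leaf removal stops working [2].

Zhang, Zeng and Zhou [3] studied the problem at positive temperature. They considered three temperatures:

- $T_{RS}$, where the RS solution becomes locally unstable;
- $T_d$, where point-to-set correlations appear;
- $T_K$, where the RS free energy ceases to be correct.

Their population dynamics simulations indicate that the three coincide at moderate $c$, on a line that ends at $(c,T)=(e,0)$. They obtained no analytical form for this line.

The rigorous results known to us do not locate it. The correlation decay theorem of Ref. [4] applies when $e^{1/T}<c^c/(c-1)^{c+1}$, which near $c=e$ means $T\gtrsim1.4$; see also Ref. [5]. The recent mixing result of Ref. [6] concerns large $c$. The Mézard–Parisi formula, now proved for a class of diluted models [7], expresses the free energy as an infimum, but does not say where the infimum is replica symmetric.

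In this paper we find the line near its endpoint. We prove that all three temperatures, defined precisely in Sec. II, are asymptotic to
$$\frac{1}{\pi e\sqrt{2B}}\,(c-e)\ln\frac1{c-e}\qquad(c\downarrow e).$$

The logarithm has a simple origin. Along a path in the graph, the cavity field, read modulo $1/T$ and up to sign, performs a random walk with Cauchy tails. A perturbation carried by this walk grows at rate $\ln(c/e)$, and is damped only when the field is of order one. The Cauchy walk is marginally recurrent, so on a circle of length $1/T$ it needs a time of order $T^{-1}\ln(1/T)$ to reach that region. Balancing the two rates gives the transition.

Section II states the result. Section III determines the stability threshold, and Sec. IV relates it to point-to-set correlations and to first-step replica symmetry breaking (1RSB). Section V concludes. Two proofs are placed in appendices.

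## II. DEFINITIONS

Let $G$ be an ER graph with $N$ vertices and $\lfloor cN/2\rfloor$ edges. Put $\sigma_i=1$ if vertex $i$ is uncovered and $\sigma_i=0$ otherwise. With $\beta=1/T$, let
$$\Xi(G)=\sum_\sigma e^{\beta\sum_i\sigma_i}\prod_{(i,j)\in G}(1-\sigma_i\sigma_j),\qquad \Phi=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\Xi(G).$$
The limit exists [8], and the free energy density of vertex covers is $1-T\Phi$.

Write $\phi(h)=\ln(1+e^h)$ and $p(h)=\phi'(h)$. An *RS solution* is a law $\mathcal P$ of a field $H$ such that
$$H\overset{d}{=}\beta-\sum_{i=1}^{D}\phi(H_i),\tag{1}$$
where $D$ is Poisson$(c)$ and the $H_i$ are independent copies of $H$. The cavity cover ratio of Ref. [3] is $1-p(H)$. For any law $\mathcal P$ on $[-\infty,\beta]$, the Bethe functional is $\mathcal B(\mathcal P)=\mathbb EF_v-\frac c2\mathbb EF_e$, where
$$F_v=\phi\Bigl(\beta-\sum_{i\le D}\phi(H_i)\Bigr),\qquad F_e=\ln\bigl(1-p(H_1)p(H_2)\bigr).$$

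We use the interpolation bound of Franz–Leone and Panchenko–Talagrand [9]. Let $Q_i$ be i.i.d. random laws on $[-\infty,\beta]$, and let $\langle\cdot\rangle$ average over independent $H_i\sim Q_i$. Then for $0<m<1$,
$$\Phi\le\frac1m\mathbb E\ln\langle e^{mF_v}\rangle-\frac c{2m}\mathbb E\ln\langle e^{mF_e}\rangle .\tag{2}$$
Their theorem applies to the edge weights $1-a\sigma_i\sigma_j$ with $0<a<1$, and (2) follows as $a\uparrow1$. Point masses give $\Phi\le\mathcal B(\mathcal P)$ for every $\mathcal P$.

An RS solution defines fields on the Poisson$(c)$ Galton–Watson tree with root $o$. They satisfy $h_v=\beta-\sum_{u\text{ child of }v}\phi(h_u)$, and given the tree up to depth $n$, the fields at depth $n$ are i.i.d. with law $\mathcal P$. The growth rate of a small noise is
$$\Lambda=\lim_{n\to\infty}\Bigl[\mathbb E\sum_{|v|=n}\Bigl(\frac{\partial\phi(h_o)}{\partial\phi(h_v)}\Bigr)^2\Bigr]^{1/n}.$$
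As in Ref. [3], the solution is *locally stable* if $\Lambda<1$.

Given the fields, let $\sigma_o=1$ with probability $p(h_o)$. Let a child $u$ of $v$ have $\sigma_u=1$ with probability $(1-\sigma_v)p(h_u)$. The solution is *non-reconstructible* if
$$\mathbb E\,\bigl|\mathbb P(\sigma_o=1\mid\text{tree, fields, spins at depth }n)-p(h_o)\bigr|\to0 .$$
This is the criterion for the absence of a dynamical transition [10].

**Lemma 1.** *There is exactly one law on $[0,\infty)$ with*
$$Y_*\overset d=\sum_{i=1}^{\mathrm{Poisson}(1)}\phi(\theta_i),\tag{3}$$
*where the $\theta_i$ are independent and each is a difference of two independent copies of $Y_*$.*

The proof is in Appendix A. The equation for $\theta$ is the cavity equation of random 2-SAT [11] at its satisfiability threshold. The function $\phi(\theta)\phi(-\theta)$ is positive and bounded, and we put
$$B=\mathbb E[\phi(\theta)\phi(-\theta)],\qquad \kappa=\pi e\sqrt{2B}.$$

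**Theorem.** *For every $\delta\in(0,1)$ there is $\delta_0>0$ such that the following holds for $0<T\le\delta_0$, for $e\le c\le e+\delta_0$, and for every RS solution $\mathcal P$.*

*(a) If $c-e\le(1-\delta)\kappa T/\ln(1/T)$, then $\Lambda<1$, the solution is non-reconstructible, and $\Phi=\mathcal B(\mathcal P)$.*

*(b) If $c-e\ge(1+\delta)\kappa T/\ln(1/T)$, then $\Lambda>1$, the solution is reconstructible, and $\Phi<\min\mathcal B$. The minimum is over all laws on $[-\infty,\beta]$.*

RS solutions always exist (Sec. IV C). Define $T_{RS}(c)$, $T_d(c)$ and $T_K(c)$ as the infimum of the temperatures at which some RS solution is, respectively, locally stable, non-reconstructible, or gives $\Phi$ exactly. The theorem yields
$$T_{RS}(c)\sim T_d(c)\sim T_K(c)\sim\frac{c-e}{\kappa}\ln\frac1{c-e}\qquad(c\downarrow e).\tag{4}$$

## III. STABILITY OF THE REPLICA-SYMMETRIC CAVITY SOLUTION

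### A. Two transfer operators

Let $H=h_o$. Put $\chi=\frac12$ if the root has a childless child, and $\chi=1$ otherwise. For functions on $[0,\phi(\beta)]$ define
$$\mathcal Kw(x)=c\,\mathbb E\bigl[p(H-x)^2\,w(\phi(H-x))\bigr],\qquad \mathcal Lw(x)=c\,\mathbb E\bigl[\chi\,p(H-x)\,w(\phi(H-x))\bigr].$$
A childless child has field $\beta$ and forces $H<0$. Hence $\mathcal K\le\mathcal L$ on positive functions.

The logarithmic derivative of $p(h)^jw(\phi(h))$ is $j(1-p)+p\,(\ln w)'$. So $\mathcal K$ preserves the cone of positive functions with $|(\ln w)'|\le2$, and $\mathcal L$ preserves the cone with $|(\ln w)'|\le1$. Schauder's theorem, applied to the section $w(0)=1$, gives each operator an eigenfunction in its cone.

Every vertex on a path of the tree has a Poisson$(c)$ number of children off the path. Hence the expectation defining $\Lambda$ is $\mathbb E\,\mathcal K^n1(\phi(H))$, and the eigenvalue of $\mathcal K$ is $\Lambda$. We call the eigenvalue of $\mathcal L$ $\Lambda'$. Then $\Lambda\le\Lambda'$, and for fixed parameters $\mathcal K^n1\asymp\Lambda^n$ and $\mathcal L^n1\asymp\Lambda'^{\,n}$ uniformly in $x$.

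In the rest of this section we follow an arbitrary sequence of parameters and RS solutions with
$$\beta\to\infty,\qquad c=e^{1+\varepsilon},\qquad 0\le\varepsilon\to0.$$
Constants $C$ do not depend on the term of the sequence. Put $b=\beta/2$, $\alpha=\pi\sqrt{2B}$ and $\varepsilon_*=\alpha/(\beta\ln\beta)$.

**Proposition 2.** *If $\limsup\varepsilon/\varepsilon_*<1$, then eventually $\Lambda'<1$. If $\liminf\varepsilon/\varepsilon_*>1$, then eventually $\Lambda>1$.*

### B. The entropic zero-temperature limit

Call a child in (1) *large* if $H_i>b$. Let $Z$ be the sum of $\phi(H_i)$ over the other children, and set
$$W=c\,\mathbb P(H>b),\qquad W_0=ce^{-W},\qquad q=\mathbb P(Z\ge b).$$
Let $Y,Y'$ be independent copies of $Z$ conditioned on $Z<b$. We have $H>b$ exactly when there is no large child and $Z<b$. So $W=W_0(1-q)$, and a large field is distributed as $\beta-Y$. The measure $c\mathcal P$ splits into three parts:

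- (i) No large child. The mass is $W_0$, and $H=\beta-Z$.
- (ii) Exactly one large child, and $Z<b$. The mass is $W^2$, and $H=Y'-Y+O(e^{-b})$.
- (iii) All other cases. Here $H\le0$.

**Lemma 3.** *We have $W,W_0\to1$, $q\to0$ and $\mathbb EZ=o(\beta)$. Both $Y$ and $Z$ converge in law to $Y_*$. Moreover $\mathbb E[e^H;\mathrm{(iii)}]\to0$ and $\mathbb E[e^{H-b};H\le b]\to0$.*

*Proof.* Pass to a subsequence on which $H$ converges in law in $[-\infty,\infty]$. By (1), $\beta-H$ then converges in $[0,\infty]$. Let $a_+$ be $e$ times the mass of the first limit at $+\infty$. Let $a_-$ be $e$ times the mass of the second limit on $[0,\infty)$.

Then $a_-\le a_+$, and (1) gives $a_-=e^{1-a_+}$. A child with $H_i\ge\beta-L$ forces $H\le L$, so $a_+\le e^{1-a_-}$. Thus $\ln a_+\le1-e^{1-a_+}$. This fails for $a_+>1$, because $1/a>e^{1-a}$ for $a>1$. Therefore $a_+=a_-=1$.

It follows that $\mathbb P(L<H<\beta-L)\to0$ as $\beta\to\infty$ and then $L\to\infty$. This gives $W\to1$, the tightness of $Z$, the bound $\mathbb EZ=o(\beta)$ and the last assertion. Hence $q\to0$ and $W_0\to1$.

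In case (iii), either $Z\ge b$, or two large children give $H\le Y+Y'-\beta$. So $\mathbb E[e^H;\mathrm{(iii)}]\to0$. Only children of type (ii) contribute to $Z$ in the limit, so every limit point of $Z$ solves (3). Lemma 1 completes the proof. ∎

### C. The cavity equation at low temperatures

For integers $k$ define
$$t_k=\frac{2\pi k}\beta,\qquad s_k=1-|\mathbb Ee^{it_kY}|^2,\qquad \mu=\varepsilon+\frac{1+\mathbb EZ}{\beta}.$$

**Lemma 4.** *We have $\mu\le C(\varepsilon+\beta^{-1}\ln\beta)$. If $\varepsilon\beta$ is bounded, then also:*

- *$\mathbb EZ^2\le C\beta$;*
- *for each fixed $R$, $\;t_k/C_R\le s_k\le Ct_k$ whenever $0<t_k\le R$;*
- *$s_k/t_k\to\sqrt{2B}$ whenever $k\to\infty$ and $t_k\to0$.*

*Proof.* Lemma 3 gives $\mu\to0$, and Markov's inequality gives $q\le2\mu$. From $\ln W_0=1+\varepsilon-W_0(1-q)$ we obtain
$$W_0=1+\tfrac12(\varepsilon+q)+O(\mu^2).\tag{5}$$

The summands $x_i$ of $Z$ are at most $b'=\phi(b)\le b+e^{-b}$. With sums over distinct indices,
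$$\sum x_ix_j\ge b'(Z-b')_+,\qquad \sum x_ix_jx_l\ge b'^2(Z-2b')_+ .$$
The left sides have means $(\mathbb EZ)^2$ and $(\mathbb EZ)^3$. Hence
$$\mathbb E(Z-b)_+\le C\beta\mu^2,\qquad \mathbb E(Z-\beta)_+\le C\beta\mu^3.\tag{6}$$

*An equation for each Fourier mode.* Fix $k\ge1$, and write $t=t_k$ and $g(x)=1-\cos tx$. Put
$$u=u_k=c\,\mathbb E[g(\phi(H));H\le b],\qquad \psi=\mathbb Ee^{itZ},\qquad \zeta=\mathbb E[e^{itZ};Z\ge b].$$
Since $Z$ is compound Poisson, $\psi=e^{-z}$ with $\operatorname{Re}z=u$ and $|z|\le2\pi k\mu$. Since $e^{itb}=(-1)^k$, (6) gives $\zeta=(-1)^kq+O(k\mu^2)$. All error terms here and below are uniform in $k$.

We evaluate $u$ from (i)–(iii). As $\phi(h)-\phi(-h)=h$,
$$g(\phi(h))+g(\phi(-h))=g(h)+\operatorname{Re}\bigl[(1-e^{it\phi(h)})(1-e^{-it\phi(-h)})\bigr].$$
The last term divided by $t^2$ is bounded, and tends to $\phi(h)\phi(-h)$ locally uniformly as $t\to0$. Since $Y'-Y$ is symmetric, this evaluates part (ii).

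In part (i) we use $|g(\phi(h))-g(h_+)|\le Ct^2$ and $|g((\beta-Z)_+)-g(Z)|\le t(Z-\beta)_+$. Part (iii) contributes $o(t^2)$. Altogether,
$$u=\tfrac12W^2s_k+W_0(q-\operatorname{Re}\zeta)+\tfrac12B_kt^2+O(k\mu^3),\tag{7}$$
where $B_k$ is bounded and $B_k\to B$ whenever $t_k\to0$.

By the definition of $Y$,
$$\frac{W^2s_k}{W_0^2}=(1-q)^2-|\psi-\zeta|^2=1-e^{-2u}-2(q-\operatorname{Re}\zeta)-2\operatorname{Re}[\zeta(1-\bar\psi)]+q^2-|\zeta|^2 .$$
Here $\operatorname{Re}[\zeta(1-\bar\psi)]=(-1)^kqu+O(k^2\mu^3)$ and $q^2-|\zeta|^2=O(k\mu^3)$. Let $q_k=q$ for odd $k$ and $q_k=0$ for even $k$. Substituting in (7) and using (5), we find
$$u-\tfrac12(1-e^{-2u})=(\varepsilon+2q_k)u-q_k(\varepsilon+q_k)+\tfrac12B_kt^2+O(k^2\mu^3).\tag{8}$$
The left side is $u^2+O(u^3)$. It is also at least $u^2/C$, because $u\le2c$.

*The bound on $\mu$.* Put $\rho=\beta^{-1}+\mu^{3/2}$. For $k=1$, (8) reads
$$(u_1-q)^2=\varepsilon(u_1-q)+O(\rho^2),$$
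while (7) gives $u_1\ge2q-O(\mu^2)$. Hence $q\le C(\varepsilon+\rho)$. Now (8) gives $u_k\le C(\varepsilon+k\rho)$ for all $k$.

We use the Fourier series
$$\operatorname{dist}(x,\beta\mathbb Z)=\frac{2\beta}{\pi^2}\sum_{k\ge1\text{ odd}}\frac{1-\cos t_kx}{k^2}.$$
It implies
$$\frac{\mathbb EZ}\beta\le C\sum_{k\ge1}\frac{\min(1,\varepsilon+k\rho)}{k^2}\le C\Bigl(\varepsilon+\frac{\ln\beta}\beta+\mu^{3/2}\ln\frac1\mu\Bigr).$$
The last term is $o(\mu)$, so the first claim follows.

*The case of bounded $\varepsilon\beta$.* Now $q=O(1/\beta)$, $u_k=O(t_k)$ and $k^2\mu^3=o(t_k^2)$. Therefore $\mathbb EZ^2\le(\mathbb EZ)^2+C\beta^2u_1\le C\beta$, and (7) gives $s_k\le Ct_k$.

If $k\to\infty$ and $t_k\to0$, then (8) gives $u_k\sim\sqrt{B/2}\,t_k$ and (7) gives $s_k\sim2u_k$.

If $t_k\to0$ through even $k$, possibly bounded, the same equations give $s_k\ge(\sqrt{2B}-o(1))t_k$. Odd $k$ are covered by $s_{2k}\le4s_k$.

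Finally, if $t_k\to t>0$, then $s_k\to1-|\mathbb Ee^{itY_*}|^2$. This is positive, because $Y_*$ has atoms at $0$, $\ln2$ and $\ln3$. These cases prove the uniform lower bound. ∎

### D. The random walk of the cavity field

On $L^2[0,b]$ define $P=P_1+P_2$ by
$$P_1f(x)=W^2\,\mathbb E\bigl[f(|x+Y-Y'|);\,x+Y\le b\bigr],\qquad P_2f(x)=W_0\,\mathbb E\bigl[f(\beta-x-Z);\,b<x+Z<\beta\bigr].$$
Both operators are symmetric. For a move to $y=x+Y-Y'>0$, the restriction $x+Y\le b$ is the same as $y+Y'\le b$. For a move to $y=Y'-Y-x>0$ the restriction is automatic. The kernel of that move, like the kernel of $P_2$, depends only on $x+y$.

We have
$$P1(x)=W_0+(W^2-W)\,\mathbb P(Y\le b-x)-W_0\,\mathbb P(Z\ge\beta-x).$$
By (5), $W-1=O(\mu)$ and $W_0+W^2-W=1+\varepsilon+O(\mu^2)$. With (6), this gives
$$\int_0^b|P1-1-\varepsilon|\,dx\le C\beta\mu^2.\tag{9}$$

Extend functions on $[0,b]$ to even $\beta$-periodic functions $f=\sum_kf_ke^{it_kx}$. The Dirichlet form $\mathcal E(f)=\int_0^b(f^2P1-fPf)\,dx$ equals
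$$\frac12\int_0^b\Bigl\{W^2\,\mathbb E\bigl[(f(x+Y-Y')-f(x))^2;\,x+Y\le b\bigr]+W_0\,\mathbb E\bigl[(f(x+Z)-f(x))^2;\,b<x+Z<\beta\bigr]\Bigr\}dx.$$
We compare it with the translation-invariant form
$$\mathcal E_0(f)=\frac12\int_0^b\mathbb E\bigl(f(x+Y-Y')-f(x)\bigr)^2dx=b\sum_ks_kf_k^2 .$$
Let $\mathcal E_0^{\rm out}$ be the part of $\mathcal E_0$ with $x+Y>b$. Our test function is
$$\gamma(x)=-2\ln\bigl|1-e^{-2\pi(1-ix)/\beta}\bigr|=\sum_{k\ne0}\frac{e^{-|t_k|}}{|k|}\,e^{it_kx}.$$

**Lemma 5.** *We have $\mathcal E_0\le C\mathcal E$ and $\mathcal E(\gamma)\le C\beta\mu\ln\beta$. If $\varepsilon\beta$ is bounded, then $\mathcal E_0^{\rm out}(\gamma)\le C$ and $\mathcal E(\gamma)\sim\mathcal E_0(\gamma)\sim2\alpha\ln\beta$.*

*Proof.* For the first claim it suffices to bound $\mathcal E_0^{\rm out}$. Split each increment at the point $x+Y$. The first piece is controlled by the $P_2$ part of $\mathcal E$. After the substitution $y=\beta-x-Y$, the second piece is at most
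$$\int_0^b\mathbb E\bigl(f(y+Y')-f(y)\bigr)^2dy.$$
Its part with $y+Y'>b$ is again controlled by $P_2$. The rest is controlled by $P_1$, because $\mathbb P(Y=0)\ge e^{-c}$.

Next, $\int_0^\beta\gamma^2\le C\beta$, and $|\gamma'|\le C/\beta$ on $[b/2,3b/2]$. In $\mathcal E_0^{\rm out}(\gamma)$, a value $V=Y+Y'\le b/2$ therefore contributes at most $CV^3/\beta^2$, and a larger value at most $C\beta$. The same holds for the $P_2$ part of $\mathcal E(\gamma)$, with $V=Z$. So both are at most $C\beta\,\mathbb E\min(1,Z^2/\beta^2)$. This is always at most $C\beta\mu$, and it is bounded if $\varepsilon\beta$ is.

Finally,
$$\mathcal E_0(\gamma)=\pi\sum_{k\ne0}\frac{s_k}{|t_k|}\,\frac{e^{-2|t_k|}}{|k|}.$$
In general we use $s_k/|t_k|\le2\mathbb EY\le2\beta\mu$. When $\varepsilon\beta$ is bounded we use Lemma 4. ∎

### E. Proof of Proposition 2

#### 1. The stable side

Suppose that $\limsup\varepsilon/\varepsilon_*<1$ and that $\Lambda'\ge1$ along a subsequence. Normalize the eigenfunction $w$ of $\mathcal L$ to have mean $1$ on $[0,b]$. Let $M=\max_{[0,b]}w\ge1$, and put $F(h)=p(h)w(\phi(h))$. Since $\ln w$ is 1-Lipschitz, so is $\ln F$, and
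$$F(h)\le e^hw(0)\ \text{ for all }h,\qquad p(h)^2w(h)\le F(h)\le w(h)\ \text{ for }h\ge0.\tag{10}$$
Consider the event that the root has a single child and that this child is childless. It shows that, for a constant $c_1>0$,
$$w(x)\le\mathcal Lw(x)\le c\,\mathbb EF(H-x)-c_1w(0)e^{-x}.\tag{11}$$

*Reduction to $[0,b]$.* Let $\tilde w(y)=F(y)+F(-y)$. We claim that on $[0,b]$,
$$w+c_1w(0)e^{-x}\le P_1\tilde w+P_2w+r,\qquad r\ge0,\quad\int_0^br=o(w(0))+O(M\beta e^{-b}).\tag{12}$$
To see this, expand $c\,\mathbb EF(H-x)$ according to (i)–(iii), using (10) and Lemma 3.

- Part (iii), and part (i) with $x+Z\ge\beta$, have integral $o(w(0))$.
- Part (i) with $b<x+Z<\beta$ is at most $P_2w$.
- The rest of part (i) is $W\,\mathbb E[F(\beta-y);y\le b]$, where $y=x+Y$. A second use of (11) gives, for fixed $y\le b$,
$$F(\beta-y)\le w(\beta-y)\le W\,\mathbb EF(y-Y')+c\,w(0)\,e^{y-b}\,\mathbb E[e^{H-b};H\le b].$$
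The last term has integral $o(w(0))$.
- Part (ii) is $(1+O(e^{-b}))W^2\,\mathbb EF(Y'-Y-x)$. The event $x+Y>b$ contributes at most $Cw(0)\mathbb Ee^{Y'-b}=o(w(0))$ to its integral.

The remaining terms of the last two items add up to $P_1\tilde w$. This proves (12).

*The eigenfunction is small near the origin.* By (10),
$$-2Me^{-y}\le\tilde w(y)-w(y)\le w(0)e^{-y}.$$
The substitution $x=\phi(h)$ gives $\int_0^b\tilde w=\int_{\phi(-b)}^{\phi(b)}w$, so $\int_0^b(\tilde w-w)\le CMe^{-b}$. Also $P_11(y)=W^2(1-\mathbb P(Y>b-y))$. These facts imply $\int_0^b(\tilde w-w)P_11\le CM\mu$.

Integrating (12), and using the symmetry of $P_1,P_2$ and (9), we get
$$w(0)\le C\varepsilon\beta+CM\beta\mu^2\le CM/\ln\beta .\tag{13}$$
From now on $w$ denotes the even periodic extension of its restriction to $[0,b]$. By (13), $w(y)\le M\min(1,Ce^{|y|}/\ln\beta)$. So the average of $w$ under any tight sequence of laws is $o(M)$. In particular, $\int_0^be^{-y}P_1w(y)\,dy=o(M)$.

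*An upper bound on its energy.* Multiply (12) by $w$ and integrate. By (9), (13) and the last remark,
$$\mathcal E(w)\le\varepsilon\|w\|_2^2+o(M^2/\ln\beta).\tag{14}$$
Consider the Fejér average
$$\bar w(x)=\int_{\mathbb R}w(x+y)\frac{1-\cos y}{\pi y^2}\,dy=\sum_k(1-|t_k|)_+w_ke^{it_kx}.$$
We have $w\le C\bar w$, since $\ln w$ is Lipschitz. Cauchy–Schwarz and Lemmas 4 and 5 give $|\bar w-1|^2\le C\mathcal E(w)\ln\beta$. Hence
$$M^2\le C\bigl(1+\mathcal E(w)\ln\beta\bigr).$$
Splitting Parseval's sum at $|t_k|=R$ and using $|w'|\le w$ gives
$$\|w\|_2^2\le b+C_R\,\beta\,\mathcal E(w)+R^{-2}\|w\|_2^2 .$$
Insert both bounds in (14). Since $\varepsilon\beta\to0$ and $R$ is arbitrary,
$$\mathcal E(w)\le\varepsilon b+o(1/\ln\beta).\tag{15}$$
It follows that $M$ is bounded and that $\bar w(0)\to0$.

*A lower bound on its energy.* The bilinear form of $\mathcal E_0$ satisfies
$$\mathcal E_0(w,\gamma)=\alpha\bigl(\bar w(0)-1\bigr)+\pi\sum_{k\ne0}d_kw_k,\qquad d_k=\frac{s_k}{|t_k|}e^{-|t_k|}-\sqrt{2B}\,(1-|t_k|)_+ .$$
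Lemma 4 gives $\sum d_k^2/s_k=o(\beta\ln\beta)$, where terms with $s_k=d_k=0$ are omitted. By (15), $\sum s_kw_k^2=O(1/(\beta\ln\beta))$. So Cauchy–Schwarz gives $\mathcal E_0(w,\gamma)\to-\alpha$.

Now apply Cauchy–Schwarz separately on $x+Y\le b$ and on $x+Y>b$. By Lemma 5,
$$\alpha-o(1)\le W^{-1}\sqrt{\mathcal E(w)\,\mathcal E_0(\gamma)}+C\sqrt{\mathcal E(w)} .$$
Thus $\mathcal E(w)\ge(1-o(1))\,\alpha/(2\ln\beta)=(1-o(1))\,\varepsilon_*b$. This contradicts (15).

#### 2. The unstable side

Suppose that $\liminf\varepsilon/\varepsilon_*>1$ and that $\Lambda\le1$ along a subsequence. Let $w$ now be the eigenfunction of $\mathcal K$, and let $\ell=3\ln\beta$. For $h\ge\ell$ we have $p(h)^2w(\phi(h))\ge(1-C\beta^{-3})w(h)$.

Expand $w\ge\mathcal Kw$ as in the proof of (12), this time dropping the unwanted nonnegative terms. We obtain
$$w\ge(1-C\beta^{-3})\,P\bigl(w\mathbf 1_{[\ell,b]}\bigr)\quad\text{on }[0,b].$$
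By Schur's test, $\int fPf\le(1+C\beta^{-3})\|f\|_2^2$ for every $f$ supported in $[\ell,b]$.

Take $f=(1-\gamma/\gamma(\ell))_+$. The function $\gamma$ decreases on $[0,b]$ and is at least $-2\ln2$. Also $\gamma(\ell)\sim2\ln\beta$ and $\int_0^b\gamma^2\le C\beta$. So $f$ is bounded, vanishes on $[0,\ell]$, and has $\|f\|_2^2\sim b$. Lemma 4 gives $\mu^2=o(\varepsilon)$, so (9) yields
$$(1-o(1))\,\varepsilon b\le\mathcal E(f)\le\mathcal E(\gamma)/\gamma(\ell)^2 .$$

Pass to a further subsequence on which $\varepsilon\beta$ is bounded or tends to infinity. In the first case, Lemma 5 shows that the right side is $(1+o(1))\varepsilon_*b$. In the second, Lemmas 4 and 5 bound it by $C(1+\varepsilon\beta/\ln\beta)=o(\varepsilon\beta)$. Both are contradictions. ∎

## IV. STABILITY TOWARD FIRST-STEP REPLICA SYMMETRY BREAKING

In this section $c,\beta>0$ and an RS solution $\mathcal P$ are fixed, and constants may depend on them.

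### A. Point-to-set correlations

The solution is *endogenous* if $h_o$ is a function of the tree alone [12]. The following proof uses the symmetrized relative entropy, as in Ref. [13], and a linear estimator, as in Ref. [14].

**Proposition 6.** *If $\Lambda'<1$, the solution is endogenous and non-reconstructible. If $\Lambda>1$, it is reconstructible.*

*Proof.* Suppose that $\Lambda'<1$. Given the tree up to depth $n$, the variables $\phi(h_v)\in[0,\phi(\beta)]$ at depth $n$ are independent. The Efron–Stein and Cauchy–Schwarz inequalities bound the mean conditional variance of $\phi(h_o)$ by $\phi(\beta)^2\max\mathcal K^n1$. This tends to zero, which proves endogeny.

Now fix the tree and the fields, and write $p_v=p(h_v)$. Let $P_v^a$ be the law of the depth-$n$ spins below $v$, given $\sigma_v=a$. Put $\tilde h_v=h_v+\ln(dP_v^1/dP_v^0)$. By Bayes' rule, $\tilde h$ obeys the same recursion as $h$ above depth $n$. Define
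$$J_v=\int(\tilde h_v-h_v)\,d(P_v^1-P_v^0),\qquad I_v=p_v\int\bigl(\phi(\tilde h_v)-\phi(h_v)\bigr)\,d(P_v^1-P_v^0).$$
These are the symmetrized relative entropies between $P_v^0$ and, respectively, $P_v^1$ and $(1-p_v)P_v^0+p_vP_v^1$.

At depth $n-1$ we have $I_v\le\phi(\beta)$. At smaller depths, additivity over products gives $J_v=\sum_{u\text{ child of }v}I_u$. Both integrands have the sign of $dP_v^1-dP_v^0$, and $0\le\phi'\le1$, so $I_v\le p_vJ_v$. If $v$ has a childless child, then $h_v$ and $\tilde h_v$ are both negative, and so $I_v\le\frac12p_vJ_v$.

Iterating gives $\mathbb EJ_o\le c\,\phi(\beta)\max\mathcal L^{n-2}1\to0$. Pinsker's inequality gives non-reconstruction.

Suppose next that $\Lambda>1$. For $|u|=n$, let $a_u$ be the product of $p_z$ along the path to $u$, with the root omitted. Put $X=\sum a_u\sigma_u$ and $U_n=\sum a_u^2$. Given the tree and the fields, $|\operatorname{Cov}(\sigma_o,X)|=\operatorname{Var}(\sigma_o)\,U_n$, and
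$$\max(U_n^2,\operatorname{Var}X)\le V_n:=\sum_{u,v}\prod_zp_z^2 .$$
The product is over the non-root vertices in the union of the paths to $u$ and $v$.

We have $\mathbb EU_n=\mathcal K^n1(0)\asymp\Lambda^n$. Summing over the depth $j$ of the last common ancestor, and dropping its factor, gives
$$\mathbb EV_n\le C\sum_j\Lambda^j\Lambda^{2(n-j)}\le C\Lambda^{2n}.$$
By the Paley–Zygmund and Markov inequalities, $\operatorname{Cov}(\sigma_o,X)^2/\operatorname{Var}X$ is bounded below with probability bounded below, uniformly in $n$. This ratio is a lower bound on the variance of the posterior mean of $\sigma_o$. ∎

### B. Unstable solutions do not give the free energy

For the Sherrington–Kirkpatrick model, Toninelli [15] used a 1RSB bound to show that local instability rules out the RS free energy. We need a diluted version of this statement.

**Proposition 7.** *If $\Phi=\mathcal B(\mathcal P)$, then $\Lambda\le1$.*

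*Proof.* Suppose that $\mathbb EQ_i=\mathcal P$. Expanding (2) at $m=0$ gives
$$\mathbb E\operatorname{Var}F_v\ge\tfrac c2\,\mathbb E\operatorname{Var}F_e,\tag{16}$$
where the variances are under $\langle\cdot\rangle$.

Let $\nu$ be a finite symmetric measure on pairs $(h,h')$ whose marginal $\nu^{(1)}$ is at most a multiple of $\mathcal P$. For small $\eta$, let $Q_i=\frac12(\delta_h+\delta_{h'})$ with probability $\eta\,\nu(dh,dh')$. Let $Q_i=\delta_h$ with probability $(\mathcal P-\eta\nu^{(1)})(dh)$.

Write $\Delta_i$ for the difference between the two values of the $i$th field, and $\Delta_I=\prod_{i\in I}\Delta_i$. The Walsh expansion and the inequality $\mathbf 1_{s\ge1}\le s-\binom s2+\binom s3$ give
$$\operatorname{Var}F\le\sum_{j=1}^3\frac{(-1)^{j-1}}{4^j}\sum_{|I|=j}\langle(\Delta_IF)^2\rangle ,$$
with equality for $F=F_e$.

The terms with $j=1$ cancel in (16), by (1) and the identity
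$$\phi(H-\phi(h))=\phi(H)+\ln\bigl(1-p(H)p(h)\bigr).$$
The terms with $j=3$ have mean $O(\eta^3)$. At order $\eta^2$ we obtain
$$c\iint\mathbb E\bigl[\Delta_1\Delta_2\,\phi(H-\phi(h_1)-\phi(h_2))\bigr]^2d\nu\,d\nu\le\iint\bigl[\Delta_1\Delta_2\ln(1-p(h_1)p(h_2))\bigr]^2d\nu\,d\nu .\tag{17}$$
By truncating the density at both coordinates, (17) extends to every finite symmetric $\nu$ with $\nu^{(1)}\ll\mathcal P$.

Consider a path of $n$ vertices with independent external fields $H_1,\dots,H_n\sim\mathcal P$. Let $\Xi_n$ be its partition function. Its cavity fields are $h_1=H_1$ and $h_j=H_j-\phi(h_{j-1})$. Let $\nu_j$ be the joint law of $h_j$ before and after resampling $H_1$. Its marginal is absolutely continuous with respect to $\mathcal P$, by induction and because the law of $D+1$ is absolutely continuous with respect to that of $D$.

Put $A_n=c^n\,\mathbb E(\Delta\Delta'\ln\Xi_n)^2$, where $\Delta$ and $\Delta'$ resample the two end fields. For the pair $(\nu_i,\nu_j)$, the two sides of (17) are $c^{-i-j}A_{i+j+1}$ and $c^{-i-j}A_{i+j}$. Taking $\nu=c^j\nu_j+c^{j+1}\nu_{j+1}$ therefore gives
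$$A_{2j+2}+A_{2j+3}\le A_{2j}+A_{2j+1}.$$
So $A_n$ is bounded.

On the other hand,
$$\partial_{H_1}\partial_{H_n}\ln\Xi_n=(-1)^{n-1}p'(h_n)\prod_{j<n}p(h_j).$$
This has constant sign, and the logarithm of its modulus is 1-Lipschitz in each end field. Restrict to the event that, at each end, the two fields are the atoms $\beta$ and $\beta-\phi(\beta)$ of $\mathcal P$. Comparing with $H_1=H_n=0$ gives
$$A_n\ge C^{-1}\mathcal K^{n-2}1(\ln2)\ge C^{-1}\Lambda^n .$$
Hence $\Lambda\le1$. ∎

### C. Completion of the proof

**Proposition 8.** *If the solution is endogenous and non-reconstructible, then $\Phi=\mathcal B(\mathcal P)$.*

Bapst and Coja-Oghlan [16] derived the Bethe formula from non-reconstruction conditions for models with soft constraints and bounded degrees. Appendix B uses their idea of planting, conditionally on local neighborhoods, to prove the version needed here.

*Proof of the theorem.* Proposition 2 holds along every sequence of RS solutions, and $c-e\sim e\varepsilon$. So for small $\delta_0$, every solution has $\Lambda'<1$ in case (a) and $\Lambda>1$ in case (b). Propositions 6–8 then give all the assertions, provided that $\min\mathcal B$ is attained at an RS solution.

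The minimum is attained by compactness. Let $\mathcal P$ be a minimizer, and let $\mathcal P'$ be the law of the right side of (1). The derivative of $\mathcal B$ at $\mathcal P$ in the direction $\xi=\mathcal P'-\mathcal P$ is
$$c\iint\ln\bigl(1-p(h)p(h')\bigr)\,d\xi\,d\xi=-c\sum_{j\ge1}\frac1j\Bigl(\int p^j\,d\xi\Bigr)^2 .$$
It cannot be negative, so $\xi=0$. This also shows that RS solutions exist. ∎

## V. CONCLUSION

Near $(c,T)=(e,0)$, the local instability, the dynamical transition and the failure of the RS free energy all occur on the curve (4), to leading order. This confirms, asymptotically, the coincidence observed in Ref. [3]. It also shows that the phase boundary leaves the zero-temperature axis with infinite slope.

The proof gives a reason for the coincidence. Small noise and finite perturbations are damped by different amounts when the field is of order one. For a recurrent walk, however, the leading-order loss is set by the time needed to reach that region, whatever the strength of the damping.

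The theorem concerns only a neighborhood of the endpoint. Exact equality of the three temperatures at a fixed $c>e$ is not proved here.

## APPENDIX A: THE CRITICAL ZERO-TEMPERATURE EQUATION

We prove Lemma 1. Let $\mathsf S(X)$ denote a sum of Poisson$(1)$ independent copies of $X$. Start from $Y_0^+=\infty$ and $Y_0^-=0$, and define laws by
$$Y_{n+1}^\pm=\mathsf S\bigl(\phi(\pm\Theta_n)\bigr),\qquad\Theta_n=Y_n^+-Y_n^-,$$
where the difference is of independent variables. In stochastic order, $Y_n^+$ decreases, $Y_n^-$ increases, and $Y_n^-\le Y_n^+$. Every solution of (3) lies between them.

Also $Y_{n+1}^+\le\mathsf S(\phi(Y_n^+))$. This last recursion runs on a critical Galton–Watson tree, which is finite almost surely. So the limits $Y^\pm$ are finite, and they satisfy the same equations with $\Theta=Y^+-Y^-$. It remains to show that their laws agree.

We have $\mathbb Ee^{it\Theta}=e^{-z(t)}$, where $z(t)=\mathbb E[2-e^{it\phi(\Theta)}-e^{-it\phi(-\Theta)}]$. Hence, as $t\to0$,
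$$z-1+e^{-z}=\mathbb E\bigl[(1-e^{it\phi(\Theta)})(1-e^{-it\phi(-\Theta)})\bigr]\sim B't^2,$$
where $B'=\mathbb E[\phi(\Theta)\phi(-\Theta)]>0$. Since $z\to0$ and $\operatorname{Re}z\ge0$, we get $z(t)\sim\sqrt{2B'}\,|t|$.

The real part shows that $\phi(\pm\Theta)$ have tails $O(1/x)$. The imaginary part is $o(t)$. Put
$$\omega(x)=\mathbb P(\phi(\Theta)>x)-\mathbb P(\phi(-\Theta)>x)\ge0 .$$
We use $\int_0^\infty e^{-t/\tau}t^{-1}\sin(ta)\,dt=\arctan(\tau a)$. The tail bound justifies Fubini's theorem, which gives
$$\int_0^\infty\frac{\omega(x)\,dx}{1+\tau^2x^2}=-\frac1\tau\int_0^\infty e^{-t/\tau}\,\frac{\operatorname{Im}z(t)}t\,dt\longrightarrow0\qquad(\tau\downarrow0).$$
So $\omega=0$ almost everywhere, and $Y^+\overset d=Y^-$. ∎

## APPENDIX B: FROM THE TREE TO THE RANDOM GRAPH

We prove Proposition 8. By (2), only $\Phi\ge\mathcal B(\mathcal P)$ is needed. Adding an edge changes $\ln\Xi$ by at most $\phi(\beta)$, so we may let $G$ be the multigraph with i.i.d. uniform edges.

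**1. Local marginals.** By endogeny, rooting the tree at any vertex $v$ defines a marginal $m_v$. The spin process of Sec. II is the Markov chain with these marginals. On each edge, $1-m_u-m_v\ge2\varrho$, where $2\varrho=p(-\beta)^2$.

Let $\mathsf H$ be the binary entropy. Let $\mathsf I(m,m')$ be the mutual information of two bits that have means $m,m'$ and are never both $1$. Then
$$\mathcal B(\mathcal P)=\mathbb E\Bigl[\beta m_o+\mathsf H(m_o)-\frac12\sum_{v\sim o}\mathsf I(m_o,m_v)\Bigr].\tag{B1}$$
This is the usual identity between the two forms of the Bethe free energy. It follows by expressing the entropies of a star and of an edge through $F_v$ and $F_e$. The terms containing incoming fields cancel by the symmetry of an edge.

Run $R$ rounds of color refinement, starting from a constant coloring. In each round, a vertex of degree greater than $R$ receives the color $*$. Any other vertex records its previous color and the multiset of its neighbors' colors. There are finitely many possible colors.

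Approximate $m_o$ by a function of the color after $R-1$ rounds, with values in $[0,p(\beta)]$ and equal to zero on $*$. Then reset both ends of an edge to zero whenever their sum exceeds $1-\varrho$. This defines a function $m^R$ of the final color, with $m_u^R+m_v^R\le1-\varrho$ on every edge. As $R\to\infty$, the probability of a reset vanishes and $\mathbb E|m_o^R-m_o|\to0$. So (B1), evaluated at $m^R$, gives a number $\mathcal B_R\to\mathcal B(\mathcal P)$.

**2. Planting.** The *class* of a vertex is its final color together with the multiset of its neighbors' final colors. Condition on all classes. We may assume that their empirical law and the mean squared degree converge to those of the tree.

Label each half-edge by its own color and its partner's color. By induction on the rounds, every pairing that respects the labels reproduces the same colors. So the conditional law $\mathbb P_0$ of $G$ is that of a uniform such pairing. This is a colored configuration model, as in Ref. [17].

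Call $\sigma$ *balanced* if each class, of size $N'$ say, contains exactly $\lfloor m^RN'\rfloor$ ones. Let $\Xi'(G)$ count the balanced $\sigma$ with no edge between two ones. The number of pairings compatible with a balanced $\sigma$ is positive and does not depend on $\sigma$. Stirling's formula gives
$$\ln\mathbb E_0\Xi'+\beta\sum_i\sigma_i=N\mathcal B_R+o(N).$$
Let $\mathbb P_*$ be uniform on compatible pairs consisting of a balanced $\sigma$ and a pairing. Its marginal on pairings has density $\Xi'/\mathbb E_0\Xi'$ with respect to $\mathbb P_0$. Write $\mathcal D\ge0$ for the relative entropy of this marginal. Since $\mathbb E_*\ln\Xi'=\ln\mathbb E_0\Xi'+\mathcal D$, we have $\mathbb E_*\ln\Xi\ge N\mathcal B_R-o(N)$.

A switching of two edges changes $\ln\Xi$ by at most $2\phi(\beta)$. Azuma's bound and the entropy inequality therefore give
$$\mathbb E_0\ln\Xi\ge N\mathcal B_R-C\sqrt{N\mathcal D}-o(N),\tag{B2}$$
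with $C$ independent of $R$. It remains to show that $\mathcal D/N\to0$ as $N\to\infty$ and then $R\to\infty$.

**3. The chain rule.** Expose the edges in uniformly random order, revealing first the sequence of their labels. Let $G_i$ be the information after $i$ edges.

By convexity, each step contributes to $\mathcal D$ at most its mean relative entropy given $\sigma$. This is at most $\ln2$. For distinct colors it is the mutual information of two bits, and for equal colors the likelihood ratio is at most $2$. Fix $\eta>0$. At a cost of $C\eta N+o(N)$, we may discard the last fraction $\eta$ of the steps and all labels of vanishing frequency.

In the other steps, with probability $1-o(1)$, the fraction of ones among the unexposed half-edges of each remaining label is $m^R+o(1)$. Given $\sigma$, the next edge $(x,y)$ then has density
$$1-\frac{(\sigma_x-m_x^R)(\sigma_y-m_y^R)}{(1-m_x^R)(1-m_y^R)}+o(1)$$
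with respect to the uniform choice. This density is bounded. Using convexity for the exceptional event, the step contributes at most
$$C\,\mathbb E\bigl|\mathbb E_*[\sigma_x\mid G_i,x,y,\sigma_y]-m_x^R\bigr|+o(1),\tag{B3}$$
where $x,y$ are uniform unexposed half-edges with the prescribed labels.

**4. Use of non-reconstruction.** We use the standard exploration of a configuration model from one and from two vertices. It shows that $(G_i,\sigma)$ converges locally, in probability, when the exposed fraction of edges converges. The limit is the Poisson tree carrying the Markov chain with marginals $m^R$, with edges exposed independently.

Fix a radius $n$. The *type* of a vertex is its radius-$n$ ball in $G_i$, with its classes and its spins at distance exactly $n$. For a type $\tau$, let $\hat m(\tau)$ be the conditional probability, in the limit, that the center has spin $1$.

Take two disjoint balls of the same type and exchange their interior spins. This preserves balance, compatibility with $G_i$, and the number of ones among the unexposed half-edges of each label. It therefore preserves $\mathbb P_*(\cdot\mid G_i)$.

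Let $f=f(G_i,x,y,\sigma_y)$ be bounded, and let $x'$ be an independent uniform vertex. The balls around $x$ and $x'$ are disjoint and avoid $y$ with probability $1-o(1)$. Hence
$$\mathbb E_*[f\sigma_x;\,\tau_x=\tau_{x'}=\tau]=\mathbb E_*[f\sigma_{x'};\,\tau_x=\tau_{x'}=\tau]+o(1).$$
Average over $x'$, divide by the limiting frequency of $\tau$, and sum over types using tightness. This gives $\mathbb E_*[f\sigma_x]=\mathbb E_*[f\,\hat m(\tau_x)]+o(1)$. So (B3) is at most $C\,\mathbb E|\hat m(\tau_x)-m_x^R|+o(1)$.

On the tree, revealing the whole tree and all spins at depth $n$ can only increase this deviation, by Jensen's inequality. After averaging over labels, the choice of an unexposed half-edge biases the root by a factor at most $D/(c\eta)$, where $D$ is its degree. Therefore
$$\limsup_{N\to\infty}\frac{\mathcal D}N\le C\eta+\frac C\eta\,\mathbb E\Bigl[D\,\bigl|\mathbb P^R(\sigma_o=1\mid\text{tree, spins at depth }n)-m_o^R\bigr|\Bigr],$$
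where $\mathbb P^R$ is the chain with marginals $m^R$.

As $R\to\infty$, the joint law of the tree and the spins up to depth $n$ converges in total variation to that of Sec. II. Next let $n\to\infty$ and use non-reconstruction, and finally let $\eta\to0$. Equation (B2) gives $\Phi\ge\mathcal B(\mathcal P)$. ∎

## References

[1] M. Weigt and A. K. Hartmann, Phys. Rev. Lett. **84**, 6118 (2000); Phys. Rev. E **63**, 056127 (2001).

[2] R. M. Karp and M. Sipser, Proc. 22nd FOCS, 364 (1981); M. Bauer and O. Golinelli, Eur. Phys. J. B **24**, 339 (2001).

[3] P. Zhang, Y. Zeng and H. Zhou, Phys. Rev. E **80**, 021122 (2009), arXiv:0901.2635.

[4] A. Sinclair, P. Srivastava, D. Štefankovič and Y. Yin, *Spatial mixing and the connective constant: Optimal bounds*, arXiv:1410.2595.

[5] V. Dani, T. P. Hayes and C. Moore, *Spatial mixing for independent sets in Poisson random trees*, arXiv:1502.06136.

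[6] L. Schiller, arXiv:2611.12444.

[7] D. Panchenko, *The Mézard–Parisi formula*, arXiv:2610.39545; OpenAI, *The Mézard–Parisi formula for diluted spin glasses*, preprint (2026).

[8] M. Bayati, D. Gamarnik and P. Tetali, Ann. Probab. **41**, 4080 (2013).

[9] S. Franz and M. Leone, J. Stat. Phys. **111**, 535 (2003); D. Panchenko and M. Talagrand, Probab. Theory Relat. Fields **130**, 319 (2004).

[10] M. Mézard and A. Montanari, J. Stat. Phys. **124**, 1317 (2006).

[11] R. Monasson and R. Zecchina, Phys. Rev. E **56**, 1357 (1997); D. Achlioptas *et al.*, Random Struct. Algorithms **58**, 609 (2021).

[12] D. Aldous and A. Bandyopadhyay, Ann. Appl. Probab. **15**, 1047 (2005). For the link between endogeny and linear stability, see J. Warren, *Dynamics and endogeny for recursive processes on trees*, preprint.

[13] M. Formentin and C. Külske, Electron. Commun. Probab. **14**, 587 (2009).

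[14] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

[15] F. L. Toninelli, Europhys. Lett. **60**, 764 (2002).

[16] V. Bapst and A. Coja-Oghlan, *Harnessing the Bethe free energy*, Random Struct. Algorithms **49**, 694 (2016).

[17] C. Bordenave and P. Caputo, Probab. Theory Relat. Fields **163**, 149 (2015).
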